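# Counting the Images Restored by Discrete Total Variation: Exact Entropy under Strong Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the images that the discrete $L^p+TV$ model can return on an $n\times n$ grid with $L$ grey levels. We fix $p\ge1$ and a planar neighborhood system whose consecutive directions form lattice bases, such as 4- or 8-connectivity. When the regularization parameter satisfies $\beta/L^{p-1}\to\infty$ and $n\ge\beta^3L$, we determine the logarithm of the count up to a factor $1+o(1)$, uniformly in $L$. The entropy per pixel depends on $L,\beta,p$ through a single number $\tau$, and solves an explicit equation involving the free energy of lozenge tilings. For $p=1$ this counts the invariant images of the $L^1+TV$ filter. For 4- and 8-connectivity with symmetric weights, and $\tau$ tending to a positive finite limit, we also show that a uniformly chosen output separates locally into plateaus and monotone ramps. We compute their proportions, the grey levels of the plateaus and the slopes of the ramps.

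**Keywords:** total variation, level sets, root signals, entropy, lozenge tilings

## 1. Introduction

Total variation (TV) minimization [15] simplifies images. In the discrete framework of Darbon and Sigelle [6], the observed image $v$ and the restored image $u$ take values in $\mathcal L=\{0,\dots,L-1\}$, and $u$ minimizes

$$E_v(u)=\sum_s|u_s-v_s|^p+\beta\,TV(u),\qquad TV(u)=\sum_{(s,t)}w_{st}|u_s-u_t|. \tag{1}$$

These authors compute minimizers exactly, show that $p=1$ yields a morphological filter, and observe that few level lines survive when $\beta$ is large. Since the set of possible results is finite, this simplification can be measured: *how many different images can the restoration return?* The logarithm of this number is the length of an optimal fixed-length code for restored images. For $p=1$ it is also the logarithm of the number of roots, that is, of images which minimize their own energy.

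Counting roots is a classical problem for one-dimensional filters. Gallagher and Wise describe the roots of median filters as constant stretches joined by monotone edges [10]. Arce and Gallagher [1] and Fitch *et al.* [9] count them, and Wang *et al.* count the binary roots of openings and closings [17]. These counts use finite-state recursions along the signal, whereas (1) is two-dimensional and has no finite window.

For TV models, minimizers and invariant shapes are studied by Chan and Esedoğlu [3], Duval *et al.* [8] and Dabrock [5]. Recently, Zhang showed that the large errors of TV denoising on a constant square form monotone staircases [18]. These works describe individual solutions. We are not aware of an earlier count.

Our answer involves lozenge tilings. Their entropy is known from Cohn *et al.* [4] and Kenyon *et al.* [13]. They are also known to be the ground states of nearest-neighbor TV when a slope is imposed at the boundary (see Laslier and Lubetzky [14]). Here no slope is imposed and the range is bounded. Every ramp must be held up by the data term acting on flat regions, and the main task is to find the exact balance between the two.

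We solve this problem in the strongly regularized regime, on large grids. For example, take $p=1$ and 4-connectivity with unit weights, and let $\beta\to\infty$ with $n\ge\beta^3L$. Then there are $\exp((1+o(1))Hn^2)$ outputs, where $H$ solves

$$\int_0^1\log\max\Big(e^{-H},\ 2e^{-2\beta H/(L-1)}|\cos\pi t|\Big)\,dt=0 .$$

Section 2 states the general results and derives the local structure of outputs. Section 3 gives the estimates on monotone images that we need. Section 4 proves matching lower and upper bounds. Examples are worked out in Section 5, and Section 6 lists what remains open.

## 2. Formulation Using Frames and Flows

Images are defined on $S=\{0,\dots,n-1\}^2$, and the sums in (1) run over sites and unordered pairs of neighbors in $S$. We write $u_s$ or $u(s)$, and extend images by zero outside $S$ when needed. Logarithms are natural.

The neighbors of $s$ are the sites $s+d$, $d\in D$, with weights $w_d=w_{-d}>0$. The finite set $D=-D$ contains the coordinate vectors $e_1,e_2$. We assume that **any two angularly consecutive vectors of $D$ form a basis of $\mathbb Z^2$**. This holds for 4-, 8- and 16-connectivity. The exponent $p\ge1$, the set $D$ and the weights are fixed, and constants $C$ may depend on them.

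### 2.1. Main Results

An *output* is a minimizer of $E_v$ over $\mathcal L^S$ for some $v\in\mathcal L^S$. A set $R$ of outputs is *complete* if it contains a minimizer for every $v$. Thus $R$ may be the set of all outputs, or the range of any exact algorithm, however it breaks ties. For $p=1$ the outputs are exactly the roots, because $E_u(u')-E_u(u)\ge E_v(u')-E_v(u)$.

Let $L\ge2$, $c=(L-1)/2$ and $\delta(k)=(k+1)^p-k^p$. Define

$$\tau_k=\frac{|c-k|\,\delta(\min(k,L-1-k))}{\beta},\qquad \tau=\max_{k\in\mathcal L}\tau_k,\qquad \varepsilon=\frac{\delta(L-1)}\beta .$$

For $p=1$ we have $\tau=(L-1)/(2\beta)$. For $p=2$ and large $L$ we have $\tau\sim L^2/(8\beta)$. Using $(k+1)^{p-1}\le\delta(k)\le p(k+1)^{p-1}$ and testing $k=0$ and $k=\lfloor c/2\rfloor$, we get

$$\varepsilon\ge1/\beta,\qquad \tau\ge 1/(2\beta),\qquad 2\tau\le\varepsilon L\le C\tau. \tag{2}$$

All limits are taken along sequences of parameters such that

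$$\beta/L^{p-1}\to\infty\quad(\text{equivalently }\varepsilon\to0),\qquad n\ge\beta^3L. \tag{3}$$

A *frame* is a pair $(a,b)$ of vectors of $D$ such that $-a$ and $b$ are consecutive. It is a basis of $\mathbb Z^2$, and $D_{ab}=D\cap(\mathbb Na+\mathbb Nb)$ contains exactly one vector of each pair $\pm d$. Its *costs* $A,B>0$ are defined by

$$\sum_{d\in D_{ab}}w_d\,d=Aa+Bb .$$

An image is *monotone* in this frame if it is non-decreasing along $a$ and $b$, hence along all of $D_{ab}$.

For $\zeta,x,y>0$ let

$$\mathcal M(\zeta,x,y)=\int_0^1\log\max\big(\zeta,|x+ye^{2\pi it}|\big)\,dt. \tag{4}$$

By Jensen's formula this is the mean of $\log|\zeta+xz_1+yz_2|$ over $|z_1|=|z_2|=1$, the free energy of lozenge tilings [13]. It is therefore symmetric. It is also continuous and non-decreasing in each variable, and multiplying all three variables by $\rho$ adds $\log\rho$. Since $\mathcal M(1,1,1)>0$, the equation

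$$\mathcal M\big(e^{-\theta\tau},e^{-\theta A},e^{-\theta B}\big)=0 \tag{5}$$

has a unique root $\theta_{ab}(\tau)>0$, continuous in $\tau>0$. Set

$$H(\tau)=\tau\max_{(a,b)}\theta_{ab}(\tau). \tag{6}$$

Let $\theta_0$ be the largest, over all frames, of the roots of $e^{-\theta A}+e^{-\theta B}=1$.

**Theorem 1.** *Under (3), every complete set of outputs satisfies*

$$\log|R|=(1+o(1))\,n^2H(\tau).$$

*Moreover $H(\tau)\sim\theta_0\tau$ as $\tau\to0$, and $H(\tau)\sim\log\tau$ as $\tau\to\infty$.*

At the root of (5), the three arguments $\zeta,x,y$ satisfy the strict triangle inequalities. Otherwise $\mathcal M$ would be the logarithm of the largest one, which is negative. Let $\alpha_0,\alpha_1,\alpha_2$ be the angles opposite to $\zeta,x,y$ in this triangle. The set of $t$ with $|x+ye^{2\pi it}|<\zeta$ has measure $\alpha_0/\pi$. So (4) and symmetry give

$$(\zeta\partial_\zeta,\ x\partial_x,\ y\partial_y)\,\mathcal M=(\alpha_0,\alpha_1,\alpha_2)/\pi. \tag{7}$$

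**Theorem 2.** *Assume (3) and $\tau\to\tau_*\in(0,\infty)$. Assume that the frames attaining the maximum in (6) at $\tau_*$, suitably ordered, all have the same costs $(A,B)$, and let $\alpha_0,\alpha_1,\alpha_2$ be the corresponding angles. Choose $U$ in a complete set $R$ and $s$ in $S$, uniformly and independently.*

*Then the pairs $(U_s/L,\ U_{s+\cdot}-U_s)$ are tight, and every limit point $(V,u)$ in law has the following form.*

- *With probability*
$$\varphi=\frac{\alpha_1A+\alpha_2B}{\alpha_0\tau_*+\alpha_1A+\alpha_2B},$$
*the image $u$ is constant and $V\in\{\frac{p-1}{2p},\frac{p+1}{2p}\}$.*
- *Otherwise $u$ is monotone in a maximizing frame $(a,b)$, with asymptotic slopes $\alpha_1/\alpha_0$ along $a$ and $\alpha_2/\alpha_0$ along $b$.*

The assumption on the costs holds for 4- and 8-connectivity whenever the weights have the symmetries of the square.

### 2.2. Three Lemmas Based on the Dual Flow

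A *flow* is an antisymmetric function $z$ on pairs of neighbors, with $|z_{st}|\le w_{st}$. Its divergence is $q_s=\sum_tz_{st}$. It *calibrates* an image $f$ if $z_{st}(f_t-f_s)=w_{st}|f_t-f_s|$ on all edges. A flow on $S$ satisfies $\sum_sq_s=0$, and for every real image $f$,

$$TV(f)\ge-\sum_sq_sf_s,\quad\text{with equality if $z$ calibrates $f$}. \tag{8}$$

The first lemma comes from the usual dual optimality condition (see Chambolle [2]). Let $g_s$ be the piecewise linear interpolation of $k\mapsto|k-v_s|^p$, $k\in\mathbb Z$. For fixed $u_s\in\mathcal L$, its subdifferentials satisfy

$$\bigcup_{v_s\in\mathcal L}\partial g_s(u_s)=[-\delta(L-1-u_s),\ \delta(u_s)]. \tag{9}$$

**Lemma 1.** *Every output $u$ is calibrated by a flow on $S$ with $|q_s|\le\varepsilon$ and $(c-u_s)q_s\le\tau_{u_s}$. In particular,*

$$TV(u)=\sum_s(c-u_s)q_s\le\tau n^2. \tag{10}$$

*Proof:* Extend $E_v$ to real images using the $g_s$. The energy of a real image $f$ is the mean energy of $\lfloor f+\rho\rfloor$ for $\rho$ uniform in $[0,1)$. Truncation to $\mathcal L$ does not increase the energy. Hence $u$ minimizes the convex extension over $\mathbb R^S$. The sum rule for subdifferentials gives a calibrating flow with $\beta q_s\in\partial g_s(u_s)$. Now apply (9) and (8). □

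From now on each output comes with such a flow. A *block* is an $m\times m$ square of sites, with $m\le n$. It is *mixed* for $f$ if, for some $d\in D$, the differences $f(s+d)-f(s)$ inside the block take both positive and negative values.

If a block is not mixed, then $f$ is monotone on it in some frame. Indeed, we can give each $d$ a sign compatible with these differences, with opposite signs for $d$ and $-d$. Two consecutive vectors must then have opposite signs, and they provide the frame.

**Lemma 2.** *Let $u$ be an output and $\varepsilon\le1$. Let $f$ be $u$ or a level set $\mathbb 1_{u>\lambda}$. At most $Cm^3(\varepsilon\,TV(f)+n\|f\|_\infty)$ blocks contained in $S$ are mixed for $f$.*

*Proof:* The flow of $u$ calibrates $f$. Let $TV'$ denote total variation on all of $\mathbb Z^2$, so that $TV'(f)\le TV(f)+Cn\|f\|_\infty$. Let $\bar f(s)$ be the mean of $f$ on $s+\{0,\dots,m-1\}^2$. Then $\|\bar f-f\|_1\le Cm\,TV'(f)$, and (8) gives

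$$TV(\bar f)\ge TV(f)-C\varepsilon m\,TV'(f).$$

On the other hand, each difference of $\bar f$ is an average of $m^2$ integer differences of $f$. When these take both signs, the triangle inequality loses at least $2/m^2$. Hence

$$TV(\bar f)\le TV'(f)-\frac{\#\{\text{mixed blocks}\}}{Cm^2}.$$

Comparing the two bounds proves the lemma. □

The next lemma shows that ramps contribute almost nothing to the sum in (10). Let $\eta>0$, $m\ge1/\eta$ and $r=\lceil\eta m\rceil$. Let $\tilde Q$ be the square of side $3m$ concentric with a block $Q$. We call $Q$ *sloped* if, for some frame and all $s\in\tilde Q$,

$$u(s+a)\ge u(s),\quad u(s+b)\ge u(s),\quad u(s+ra)>u(s),\quad u(s+rb)>u(s).$$

**Lemma 3.** *Let $\eta$ be smaller than a constant depending on $D$. For every output $u$ and every partition of $\mathbb Z^2$ into blocks,*

$$TV(u)\le\sum_{\substack{s\in S\text{ not in}\\ \text{a sloped block}}}\tau_{u_s}+C\tau n^2\Big(\eta+\varepsilon m^2+\frac mn\Big).$$

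*Proof:* Let $Q$ be sloped, with $\tilde Q\subset S$. Let $Q^+\supset Q$ be the set of sites reachable from $Q$ by steps $d\in D_{ab}$ along which $u$ stays constant.

Along such a path from $s$, the displacement $ia+jb$ satisfies $i,j<r$. Indeed, at the first step with, say, $i\ge r$, we would have $u(s+ia+jb)\ge u(s+ra)>u(s)$. For small $\eta$, all sites used in this comparison, and their neighbors, lie in $\tilde Q$. Thus $|Q^+\setminus Q|\le C\eta m^2$.

Fix $d\in D_{ab}$. On an edge leaving $Q^+$ in direction $d$, the image strictly increases, so the outgoing flow is $w_d$. Equally many edges leave $Q^+$ in direction $-d$, and each carries an outgoing flow of at least $-w_d$. Hence $\sum_{Q^+}q_s\ge0$.

Using steps $-d$ instead, we obtain a set $Q^-\supset Q$ with $|Q^-\setminus Q|\le C\eta m^2$ and $\sum_{Q^-}q_s\le0$. Since $|q_s|\le\varepsilon$, it follows that

$$\Big|\sum_{s\in Q}q_s\Big|\le C\eta\varepsilon m^2 .$$

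The oscillation of $u$ on $Q$ is at most $C\,TV(u|_Q)$. Therefore

$$\sum_{s\in Q}(c-u_s)q_s\le C\eta\varepsilon Lm^2+C\varepsilon m^2\,TV(u|_Q).$$

Sum this over such blocks, using (2) and (10). At all other sites use $(c-u_s)q_s\le\tau_{u_s}\le\tau$. Only $Cmn$ sites of $S$ lie in blocks with $\tilde Q\not\subset S$, which gives the last error term. □

## 3. Entropy of Monotone Images

The results of this section are forms of the known entropy formula for lozenge tilings [4, 13]. We need them per pixel and with unbounded slopes. We therefore derive them directly, by the classical determinantal method for non-intersecting paths [12]. A frame $(a,b)$ is fixed throughout.

### 3.1. Level Lines and Their Transfer Matrix

Write $[i,j]=ia+j(a+b)$. An integer image $u$ on $\mathbb Z^2$ is monotone if and only if

$$u[i+1,j-1]\le u[i,j]\le u[i+1,j].$$

Suppose that $u[i,j]\to\pm\infty$ as $j\to\pm\infty$, and define the level lines $Y_\lambda(i)=\min\{j:u[i,j]>\lambda\}$. They satisfy $Y_\lambda\le Y_{\lambda+1}$. Monotonicity means that from $Y_\lambda(i)=j$ only two steps are possible:

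- an *$a$-step*, $Y_\lambda(i+1)=j-1$, which cuts the $a$-edge from $[i,j-1]$ to $[i+1,j-1]$;
- a *$b$-step*, $Y_\lambda(i+1)=j$, which cuts the $b$-edge from $[i+1,j-1]$ to $[i,j]$.

Give these steps weights $x$ and $y$. The positions $X_\lambda=Y_\lambda+\lambda$ describe particles which never collide.

Let $\Sigma$ be the cyclic shift $j\mapsto j-1$ on $\mathbb C^M$, and let $W_{M,N}=\bigwedge^N(yI+x\Sigma)$. Expanding the exterior product shows that $W_{M,N}$ sums the weights of the collision-free moves of $N$ particles on a ring of $M$ sites. A sign $(-1)^{N-1}$ appears when a particle wraps around.

Call $(\zeta,x,y)$ *balanced* if it satisfies the strict triangle inequalities and $\mathcal M(\zeta,x,y)=0$. By (4) and symmetry, this forces $\zeta,x,y\le1$. In this section constants may depend on the triple.

**Lemma 4.** *Let $(\zeta,x,y)$ be balanced. Then $\|W_{M,N}\|\le C\zeta^{N-M}$ for $0\le N\le M$. For every $M$ there is an odd $N$ such that the spectral radius of $W_{M,N}$ is at least $C^{-1}\zeta^{N-M}$, and $M-N\to\infty$ as $M\to\infty$.*

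*Proof:* The matrix is normal. Its eigenvalues are the products of $N$ of the $M$ numbers $\rho_j=y+xe^{2\pi ij/M}$. For each index set $I$ of size $N$,

$$\zeta^{M-N}\prod_{j\in I}|\rho_j|\le\prod_{j}\max(\zeta,|\rho_j|)=e^{M\mathcal M(\zeta,x,y)+O(1)}=e^{O(1)},$$

since the integrand in (4) is Lipschitz. Equality holds for $I=\{j:|\rho_j|>\zeta\}$. This set is invariant under $j\mapsto-j$, contains $0$ and does not contain $M/2$, so its size is odd. Its complement has size asymptotic to $\alpha_0M/\pi$. □

### 3.2. An Entropy Inequality

A *stationary field* is a random map $u:\mathbb Z^2\to\mathbb Z$ with $u(0)=0$, whose increments are integrable and translation invariant in law. It has a translation invariant random *slope* $\xi\in\mathbb R^2$ such that

$$\mathbb E|u(s)-\xi\cdot s|=o(|s|). \tag{11}$$

To see this, note that $u(je_1)/j$ converges in $L^1$ by the ergodic theorem. The limit is also invariant under the shift by $e_2$, which changes $u(je_1)$ by a quantity bounded in $L^1$. The same holds along $e_2$, and (11) follows by stationarity. Given the invariant events, $u(d)$ has conditional mean $\xi\cdot d$.

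Let $\nabla u(s)=(u(s+e_1)-u(s),\,u(s+e_2)-u(s))$, and let $\operatorname{Ent}$ denote Shannon entropy. The specific entropy of the law $\mu$ of $u$ is

$$\operatorname{ent}(\mu)=\inf_{F\text{ finite}}\frac{\operatorname{Ent}(\nabla u|_F)}{|F|}.$$

We use two standard facts: this infimum is the limit along large squares, and it is affine in $\mu$ [7, 11].

**Proposition 1.** *Let $u$ be a monotone stationary field with law $\mu$, and suppose $\xi\cdot(a+b)>0$ almost surely. For every balanced triple,*

$$\operatorname{ent}(\mu)\le-\log\zeta-\mathbb E[\xi\cdot a]\log x-\mathbb E[\xi\cdot b]\log y. \tag{12}$$

*Proof:* The level lines are well defined, by (11) and monotonicity. Let $m=T^2$ and $N=u[0,m]$, so that $\mathbb EN=O(m)$. Let $\mathbf Y$ be the random system of lines $Y_0,\dots,Y_{N-1}$ on $0\le i\le T$.

On $\Pi=\{[i,j]:0\le i\le T,\ 0\le j\le m-T\}$ we have $0\le u\le N$, so $\mathbf Y$ determines $u$ there. Hence, as $T\to\infty$,

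$$\operatorname{Ent}(\mathbf Y)\ge(1-o(1))\,Tm\operatorname{ent}(\mu).$$

The lines start in $\{1,\dots,m\}$. Their particles therefore fit, without wrapping, on a ring of $M=m+N+T$ sites. For given $N$, Lemma 4 bounds the total weight of all possible systems by $2^M(C\zeta^{-m-T})^T$.

Let $n_a,n_b$ be the numbers of $a$- and $b$-steps of a system. Summing over $N$ and over all systems gives

$$\sum 4^{-N}x^{n_a}y^{n_b}\le e^{O(m)}\zeta^{-T(m+T)}.$$

Gibbs' inequality now yields

$$\operatorname{Ent}(\mathbf Y)\le-T(m+T)\log\zeta-\mathbb E[n_a]\log x-\mathbb E[n_b]\log y+O(m).$$

All $a$-steps cut edges from a fixed set of $T(m+T)$ edges, and each edge is cut at most as many times as $u$ increases along it. Thus $\mathbb En_a\le T(m+T)\,\mathbb E[\xi\cdot a]$, and likewise for $b$. Divide by $Tm$ and let $T\to\infty$. □

### 3.3. Tile Sets

A *tile set* consists of a finite-index subgroup $\Gamma\subset\mathbb Z^2$, a fundamental domain $P$, a vector $\xi\ne0$ with $\xi\cdot\Gamma\subset\mathbb Z$, and $G$ distinct maps $P\to\{0,\dots,N\}$ called tiles. We require that every choice of tiles $(f_\gamma)_{\gamma\in\Gamma}$ gives a monotone image

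$$f(s+\gamma)=f_\gamma(s)+\xi\cdot\gamma,\qquad s\in P. \tag{13}$$

Its *entropy* is $\sigma=|P|^{-1}\log G$. Its *cost* is $\|\xi\|=A\,\xi\cdot a+B\,\xi\cdot b>0$.

**Proposition 2.** *There are tile sets of each of the following kinds.*

1. *For $\tau_*>0$ and $\theta'<\theta_{ab}(\tau_*)$, one with $\sigma\ge\theta'(\tau_*+\|\xi\|)$.*
2. *For $\theta'$ below the root of $e^{-\theta A}+e^{-\theta B}=1$, one with $N=1$ and $\sigma\ge\theta'\|\xi\|$.*
3. *For an integer $J\ge1$, one with $P=\{0\}$, $\xi\cdot a=\xi\cdot b=J$, $N=J-1$ and $\sigma=\log J$.*

*Proof:* (1) Take the balanced triple given by (5) at $\tau_*$. Take $M$ large, $N$ odd as in Lemma 4, and $m=M-N$. The spectral radius of $W=W_{M,N}$ equals $\limsup_T(\operatorname{tr}W^T)^{1/T}$. So for arbitrarily large $T$, the closed evolutions of duration $T$ have total weight at least $(C^{-1}\zeta^{-m})^T$.

Lift such an evolution to particles on $\mathbb Z$, with $X_{\lambda+N}=X_\lambda+M$ and with $X_0(0)$ the least non-negative position. Since it is closed, $X_\lambda(T)=X_{\lambda-r}(0)$ for some integer $r$. The $N$ particles then make $rM$ $a$-steps in total.

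There are at most $2^{M+T}$ choices for the initial state and the path $X_0$, and these determine $r$. Some choice is therefore shared by $G$ evolutions, where

$$G\,x^{rM}y^{NT-rM}\ge2^{-M-T}(C^{-1}\zeta^{-m})^T. \tag{14}$$

Their level lines satisfy $Y_{\lambda+N}=Y_\lambda+m$ and $Y_\lambda(T)=Y_{\lambda-r}(0)-r$. Let $\Gamma$ be generated by $[0,m]$ and $[T,-r]$, and let $\xi$ take the values $N$ and $r$ on these two vectors. Let

$$P=\{[i,j]:0\le i<T,\ Y_0(i)\le j<Y_0(i)+m\}.$$

The $G$ evolutions give distinct tiles on $P$. They share the bounding lines $Y_0,Y_N$ and the initial and final states. Hence their lines join up without crossing in any assembly (13), and the assembled image is monotone.

We have $|P|=mT$, $\xi\cdot a=rM/(mT)$ and $\xi\cdot b=(NT-rM)/(mT)$. Thus (14) reads

$$\sigma\ge\theta_{ab}(\tau_*)(\tau_*+\|\xi\|)-C\frac{M+T}{mT}.$$

It remains to take $M$ large, and then $T$ large.

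(2) Take the $\binom Tr$ paths $Y$ from $Y(0)=0$ to $Y(T)=-r$. Use the tiles $\mathbb 1_{j\ge Y(i)}$ on $P=\{[i,j]:0\le i<T,\ -T\le j<0\}$. Let $\Gamma$ be generated by $[0,T]$ and $[T,-r]$, with $\xi$ equal to $1$ and $0$ on them. Then

$$\frac{\sigma}{\|\xi\|}=\frac{\log\binom Tr}{rA+(T-r)B}.$$

This tends to the root $\theta$ when $T\to\infty$ and $r/T\to e^{-\theta A}$.

(3) Use the $J$ one-pixel tiles $0,\dots,J-1$. □

## 4. Counting the Outputs

Throughout this section (3) holds and $R$ is complete.

### 4.1. A Lower Bound by Folding

We fold a monotone image into parallel ramps, separated by plateaus wide enough to hold them up.

Choose $k<c$ with $\tau_k=\tau$ and put $K=L-1-2k$. Then

$$2\tau/K=\delta(k)/\beta\in[1/\beta,\ \varepsilon]. \tag{15}$$

Given a tile set, write $\xi\cdot\Gamma=\nu\mathbb Z$ with $\nu\ge1$. Let $\omega\ge1$ bound $|\xi\cdot d|$ for all $d\in D$, and $|f(s)-\xi\cdot s|$ for all images (13). Let $\ell$ be the least integer such that

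$$\ell\ge K\|\xi\|/\tau+4\omega\quad\text{and}\quad\gcd(K+\ell,\nu)=1 .$$

**Proposition 3.** *If $N\le K$ and $\beta\ge2$, then*

$$\frac{\log|R|}{n^2}\ge\sigma\,\frac{K-N+1}{K+\ell}\Big(1-C'\frac{K+\ell}n\Big)-C\frac{\log\beta}{\beta^2},$$

*where $C'$ depends only on $\Gamma$ and $P$, and $C$ does not depend on the tile set.*

*Proof:* Let $\Psi$ be the continuous function of period $2(K+\ell)$ defined as follows. It rises with slope $1$ from $k$ to $k+K$ on $[0,K]$, stays constant for a length $\ell$, falls back to $k$ with slope $-1$, and stays constant for a length $\ell$. For $f$ as in (13), set $u=\Psi\circ f$.

*A calibrating flow.* Let $\chi$ equal $1$ within distance $2\omega$ of the rising intervals and $-1$ within distance $2\omega$ of the falling ones, and let it be affine in between. Define a flow on $\mathbb Z^2$ by

$$z_{s,s+d}=w_d\,\chi(\xi\cdot(s+d/2)),\qquad d\in D_{ab}.$$

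It does not depend on $f$.

Suppose $u(s+d)\ne u(s)$. The interval $[f(s),f(s+d)]$ lies within $3\omega/2$ of $\xi\cdot(s+d/2)$, and it meets exactly one rising or falling interval. So $\chi$ has the correct value $\pm1$, and $z$ calibrates $u$. By (15), its divergence satisfies

$$|q_s|\le\frac{2\|\xi\|}{\ell-4\omega}\le\frac{\delta(k)}\beta .$$

If $q_s\ne0$, then $\xi\cdot s$ is farther than $3\omega/2$ from all rising and falling intervals. In that case $u_s$ does not depend on $f$: it equals $k$ if $q_s>0$, and $L-1-k$ if $q_s<0$. By (9) we can thus choose $v\in\mathcal L^S$ with $\beta q_s\in\partial g_s(u_s)$ at every site, and with $v_s=u_s$ on $Z=\{s\in S:q_s=0\}$.

*Comparison with a minimizer.* Restricting $z$ to $S$ changes its divergence at $O(n)$ sites, by a bounded amount. By (8), every $u'\in\mathcal L^S$ satisfies

$$\begin{aligned}E_v(u')-E_v(u)&\ge\sum_{s\in S}\big[g_s(u'_s)-g_s(u_s)-\beta q_s(u'_s-u_s)\big]-C\beta Ln\\&\ge\sum_{s\in Z}|u'_s-u_s|-C\beta Ln .\end{aligned}$$

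Take for $u'$ a minimizer belonging to $R$. By (3), $u|_Z$ lies within $\ell^1$-distance $\rho=\lceil Cn^2/\beta^2\rceil$ of $u'|_Z$. Outside $Z$, the image $u$ does not depend on $f$. So each $u'\in R$ arises from at most

$$2^\rho\binom{n^2+\rho}{\rho}\le\exp(Cn^2\beta^{-2}\log\beta)$$

images $u|_S$.

*Counting the folded images.* The tile $f_\gamma$ can be read from $u|_S$ whenever $P+\gamma\subset S$ and $\xi\cdot\gamma\bmod(K+\ell)$ lies in $\{0,\dots,K-N\}$. The last condition is periodic under $(K+\ell)\Gamma$. By coprimality, it holds for a proportion $(K-N+1)/(K+\ell)$ of each period. Each such $\gamma$ offers $G$ independent choices. Counting the full periods inside $S$ gives the result. □

### 4.2. An Upper Bound by Coding Level Lines

The next bound is sharp when $\tau$ is small.

**Proposition 4.** *We have $\log|R|\le(\theta_0+o(1))\,\tau n^2$.*

*Proof:* Let $u\in R$ and $m=\lceil\varepsilon^{-1/4}\rceil$. Partition $\mathbb Z^2$ by a grid of blocks. The *core* of a block is the real square left after removing a margin of large constant width $C_0$. An edge is *cut at level $\lambda$* if exactly one of its ends has $u>\lambda$.

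Call a pair (level $\lambda$, edge of $S$ cut at $\lambda$) *exceptional* in any of these cases:

- the edge is within distance $2C_0$ of a block boundary;
- its block is not contained in $S$;
- its block is mixed for $\mathbb 1_{u>\lambda}$.

Average over the $m^2$ grids, using Lemma 2 and the coarea formula $TV(u)=\sum_\lambda TV(\mathbb 1_{u>\lambda})$. For some grid, the number of exceptional pairs is at most

$$C\big(m^{-1}+\varepsilon m^3\big)TV(u)+Cm^3nL\le M:=\lceil C\varepsilon^{1/4}\tau n^2\rceil .$$

Here we used (2), (3) and (10).

Consider a level $\lambda$ and a block $Q\subset S$ which is not mixed for $f=\mathbb 1_{u>\lambda}$. Choose a frame in which $f$ is monotone on $Q$. Consider the cells $s+[0,1]a+[0,1]b$ which meet the core. Their union is connected.

If $f$ is not constant on a cell, exactly two of its sides are cut: an entrance side at the vertex $s+b$, and an exit side at the vertex $s+a$. An exit side is an entrance side of the adjacent cell. So the cut sides split into maximal directed *arcs*, each of length at most $Cm$. The first edge of an arc lies near the boundary of the core, hence is exceptional.

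Describe an arc by a *header* (level, frame, first edge, length) and by the word in $\{a,b\}$ giving the types of its later edges. Let the letters $a$ and $b$ cost $A$ and $B$.

For each $d=ia+jb\in D_{ab}$, fix a path from $0$ to $d$ with $i$ steps $a$ and $j$ steps $b$. Each $a$-edge lies on $i$ translates of this path, and each $b$-edge on $j$ translates. For the edges of our cells, these translates stay in $Q$. The increments of $f$ along them are non-negative and add up to an increment in direction $d$. So the arcs of $Q$ at level $\lambda$ cost at most $TV(f|_Q)$, and all arcs together cost at most $\tau n^2$.

The grid, the exceptional pairs and the arcs determine all nearest-neighbor cuts at all levels. Together with the value of one pixel, they determine $u$.

There are at most $2M$ exceptional pairs and headers, chosen among $CmLn^2$ possibilities. By (2), this gives at most $\exp(CM\log(1/\varepsilon))=\exp(o(\tau n^2))$ choices. The factor $m^2L$ for the grid and the pixel is also $\exp(o(\tau n^2))$.

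Finally, $e^{-\theta_0A}+e^{-\theta_0B}\le1$ in every frame. For given headers, the sum of $e^{-\theta_0\cdot\text{cost}}$ over all families of words is thus at most $1$. Hence at most $e^{\theta_0\tau n^2}$ families have cost at most $\tau n^2$. □

### 4.3. An Upper Bound by Local Limits

**Proposition 5.** *If $\tau\to\tau_*\in(0,\infty)$, then $\limsup n^{-2}\log|R|\le H(\tau_*)$.*

*Proof:* Here $L\to\infty$, by (2). Choose $U$ and $s$ as in Theorem 2. By (10) and $L/n\to0$, each increment of $U$ near $s$ has a bounded first moment. So the pairs $(U_s/L,\ U_{s+\cdot}-U_s)$ are tight.

Pass to any subsequence along which they converge in law, to $(V,u)$ say. Then $u$ is a stationary field. Denote its law by $\mu$ and its energy density by $\mathcal E=\frac12\sum_{d\in D}w_d|u(d)|$.

*Step 1: entropy.* The field $\nabla U|_S$ determines $U$. Apply Shearer's inequality to all translates of a block $Q$ which meet $S$. They cover each site $m^2$ times. By concavity of entropy,

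$$m^2\log|R|\le n^2\operatorname{Ent}(\nabla U|_{s+Q})+Cm^3n\log L .$$

For fixed $m$, the entropy on the right converges to $\operatorname{Ent}(\nabla u|_Q)$. Indeed, by the first moment bound, patterns of norm above $\rho$ contribute $O(\rho^{-1}\log\rho)$ uniformly. Letting $m\to\infty$, we get

$$\limsup n^{-2}\log|R|\le\operatorname{ent}(\mu).$$

*Step 2: monotonicity.* By Lemma 2, a block at a fixed position relative to $s$ is mixed for $U$ with probability tending to $0$. Hence $u$ is almost surely monotone on $\mathbb Z^2$ in some frame.

Let $\Omega_0$ be the event that $u$ is invariant under translation by some $d\in D$. Let $\Omega_{ab}$ be the event that $u$ is monotone in $(a,b)$ and $\Omega_0$ fails. Identifying $(a,b)$ with $(b,a)$, these invariant events form a finite partition.

On $\Omega_0$, the increments in a block are determined by $d$ and $O(m)$ increments near its boundary. So the specific entropy there is zero. On $\Omega_{ab}$ we have $\xi\cdot a>0$ and $\xi\cdot b>0$ almost surely, since a non-negative increment with conditional mean zero vanishes.

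*Step 3: the energy balance.* On $\Omega_{ab}$, for every constant $C$,

$$m^{-1}\max_{|t|\le Cm}|u(t)-\xi\cdot t|\to0\quad\text{in probability}.$$

This follows by applying (11) on a grid whose mesh, in the basis $(a,b)$, is a small multiple of $m$, and using monotonicity between grid points. Hence, for fixed $\eta$, the probability that $\Omega_0$ fails and some block containing $0$ is not sloped tends to $0$ as $m\to\infty$.

Let $\psi(t)$ be $|\tfrac12-t|\min(t,1-t)^{p-1}$ divided by its maximum on $[0,1]$. Then $\tau_k-\tau_*\psi(k/L)\to0$ uniformly in $k$. Average Lemma 3 over $U$ and over the $m^2$ grids. Pass to the limit along the subsequence, using Fatou's lemma on the left. Then let $m\to\infty$, and finally $\eta\to0$. We obtain

$$\mathbb E\,\mathcal E\le\tau_*\,\mathbb E[\psi(V);\Omega_0]\le\tau_*\,\mathbb P(\Omega_0). \tag{16}$$

*Step 4: conclusion.* Write $\theta_{ab}=\theta_{ab}(\tau_*)$ and $\theta=\max\theta_{ab}$. On $\Omega_{ab}$, the conditional mean of $\mathcal E$ given the invariant events is $A\,\xi\cdot a+B\,\xi\cdot b$. Apply Proposition 1 on each $\Omega_{ab}$, with the triple of (5). Since specific entropy is affine,

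$$\begin{aligned}\operatorname{ent}(\mu)&\le\sum_{(a,b)}\theta_{ab}\,\mathbb E[\tau_*+\mathcal E;\ \Omega_{ab}]\\&\le\theta\big(\tau_*(1-\mathbb P(\Omega_0))+\mathbb E\,\mathcal E\big)\ \le\ \theta\tau_*=H(\tau_*).\end{aligned} \tag{17}$$

The last inequality is (16). Together with Step 1, this proves the proposition. □

### 4.4. Proofs of the Theorems

*Proof of Theorem 1:* By passing to subsequences, we may assume that $\tau$ converges in $[0,\infty]$. By (2), the last term in Proposition 3 is $o(\min(\tau,1))$. For a fixed tile set, (15) gives $K+\ell=O(L+\beta)=o(n)$.

*Case $\tau\to\tau_*\in(0,\infty)$.* By (15), $K\to\infty$. For a fixed tile set, Proposition 3 gives

$$\liminf n^{-2}\log|R|\ge\frac{\sigma\tau_*}{\tau_*+\|\xi\|}.$$

By Proposition 2(1), the right side can be made as close to $H(\tau_*)$ as we wish. With Proposition 5 and the continuity of $H$, this settles the case.

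*Case $\tau\to0$.* Use Proposition 2(2). Here $N=1$ and $K+\ell\sim K\|\xi\|/\tau$. So Proposition 3 gives $n^{-2}\log|R|\ge(\theta'-o(1))\tau$ for every $\theta'<\theta_0$. With Proposition 4, we obtain $n^{-2}\log|R|\sim\theta_0\tau$.

*Case $\tau\to\infty$.* Use Proposition 2(3) with $J=\lfloor\tau/\log\tau\rfloor$. Then $\omega,\nu,N$ and $\|\xi\|$ are $O(J)$. By (15) we have $\tau=o(K)$, so $N$ and $\ell$ are $o(K)$. Hence $n^{-2}\log|R|\ge(1-o(1))\log\tau$.

Conversely, an output is determined by one pixel and its increments along a nearest-neighbor spanning tree. By (10), these increments have $\ell^1$-norm at most $\rho=\lceil C\tau n^2\rceil$. So $|R|\le L\,2^{n^2}\binom{n^2+\rho}{n^2}$, and $n^{-2}\log|R|\le\log\tau+C$.

It remains to prove the two asymptotic formulas for $H$. Let $t_j\to0$ or $t_j\to\infty$. For each $j$, choose $L$ and $\beta$ with $\tau=t_j$, and put $n=\lceil\beta^3L\rceil$. By (2) and the first case, we can take $L$ so large that $\varepsilon\le1/j$ and $n^{-2}\log|R|$ is within a factor $1\pm1/j$ of $H(t_j)$. The second or third case applies to this sequence. It gives $H(t_j)\sim\theta_0t_j$ or $H(t_j)\sim\log t_j$, respectively. □

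*Proof of Theorem 2:* Tightness was shown in the proof of Proposition 5. Fix a limit point. By Theorem 1 and Step 1, $\operatorname{ent}(\mu)\ge H(\tau_*)$. So all inequalities in (16) and (17) are equalities.

It follows that only maximizing frames occur, and that $\mathcal E=0$ and $\psi(V)=1$ almost surely on $\Omega_0$. By stationarity, $u$ is constant on $\Omega_0$. The maximum points of $\psi$ are $(p\pm1)/(2p)$, which gives the values of $V$.

Let $\Omega'\subset\Omega_{ab}$ be an invariant event of positive probability. Inequality (12) holds conditionally on $\Omega'$ and on $\Omega_{ab}\setminus\Omega'$, and it is an equality on their union. Hence it is an equality on $\Omega'$. The triple of (5) therefore minimizes the right side of (12) among balanced triples. By (7) and Lagrange multipliers,

$$\big(1,\ \mathbb E[\xi\cdot a\mid\Omega'],\ \mathbb E[\xi\cdot b\mid\Omega']\big)=(\alpha_0,\alpha_1,\alpha_2)/\alpha_0 .$$

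Since $\xi$ is invariant and $\Omega'$ is arbitrary, the slopes are almost surely as stated. With $\varphi=\mathbb P(\Omega_0)$, equality in (16) now reads

$$(1-\varphi)\,\frac{\alpha_1A+\alpha_2B}{\alpha_0}=\tau_*\varphi ,$$

which gives the value of $\varphi$. □

## 5. Examples and Discussion

All asymptotic statements in this section are under (3).

**4-connectivity.** With unit weights, $A=B=1$ and the triangle is isosceles. Let $\mathrm{Cl}_2(\alpha)=-\int_0^\alpha\log(2\sin\frac t2)\,dt$. Equation (5) is solved in terms of the apex angle by

$$\theta=\frac{\alpha_0\log(2\sin\frac{\alpha_0}2)+\mathrm{Cl}_2(\alpha_0)}\pi,\qquad H=\theta-\log\Big(2\sin\frac{\alpha_0}2\Big),\qquad\tau=\frac H\theta .$$

*Table 1.* Entropy per pixel $H$ and plateau fraction $\varphi$ for 4-connectivity, rounded.

| $\alpha_0$ | $\tau$ | $H$ | $\varphi$ |
|---|---|---|---|
| $2\pi/3$ | 0.055 | 0.032 | 0.90 |
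| $\pi/2$ | 0.254 | 0.118 | 0.80 |
| $\pi/3$ | 1 | 0.323 | 2/3 |
| $\pi/6$ | 4.98 | 0.824 | 0.50 |

For $L^1+TV$ with $\beta=(L-1)/2$, the entropy per pixel tends to $\mathcal M(1,1,1)=0.32306\ldots$, the Mahler measure of $1+z_1+z_2$ evaluated by Smyth [16]. For $L^2+TV$ the same limit is reached at $\beta\sim L^2/8$. In both cases two thirds of a typical output is flat. The plateaus are nearly black or white for $p=1$, and lie near $L/4$ or $3L/4$ for $p=2$.

For fixed $L$ and $\beta\to\infty$, the $L^1+TV$ filter has

$$2^{(1+o(1))\,(L-1)n^2/(2\beta)}$$

roots. The chessboard discussed in [6], with values $0$ and $L-1$ and the critical cell side $4\beta$, has total variation $(L-1)/(2\beta)$ per pixel, which is the maximum allowed by (10). So the filter retains one bit per unit length of the level lines of that chessboard.

The bound (10) alone would not give this order of growth. By placing isolated pixels, one finds at least $\exp(C^{-1}n^2\tau\log(1/\tau))$ images with $TV(u)\le\tau n^2$ when $\tau$ is small.

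**8-connectivity.** Let the axial and diagonal weights be $w_1$ and $w_2$. Every frame is equivalent by symmetry to $(e_2,\ e_1-e_2)$, for which $A=2w_1+2w_2$ and $B=w_1+2w_2$. The weights $0.26$ and $0.19$ used in [6] give $A=0.90$, $B=0.64$ and $\theta_0\approx0.909$.

**Scope.** The results are asymptotic, and we give no error bound at fixed parameters. In particular, for $p=2$, condition (3) requires $\beta$ to be large compared with $L$. Theorem 2 concerns the uniform law on outputs. It does not describe the restoration of a natural image or of noise.

## 6. Conclusion

For strong regularization and large planar grids, we have found the entropy of the set of images returned by the discrete $L^p+TV$ model, whatever rule is used to break ties. The proof rests on a division of roles. Monotone ramps carry the entropy, but the dual flow has almost no net divergence on them. Plateaus carry no entropy, but supply the divergence that holds the ramps up. Equation (5) expresses the optimal balance.

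Three questions remain open here: the rate of convergence in Theorem 1, the entropy for the usual isotropic discretization of TV, which is not a sum over pairs, and the case of three-dimensional images.
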